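# AGZO by Symmetry: A Short Proof of the Alignment Advantage in Zeroth-Order Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation-Guided Zeroth-Order optimization (AGZO) perturbs a linear layer only along the leading singular directions of its input activations. The main theorem of Lin et al. (2026) states that, under an average-energy condition, this gives a larger expected cosine with the true gradient than the isotropic estimator MeZO. Their proof evaluates both expectations through Gamma functions and compares them using the inequalities of Gautschi and Wendel. We give a proof that evaluates neither expectation. It averages the absolute cosine *between the two methods' perturbations* in both orders and applies Cauchy–Schwarz once. The argument also removes the low-rank hypothesis and gives a sharp improvement factor $\sqrt{d_{\rm in}/s}$, where $s$ is the activation rank. The theorem's second assertion, that faster spectral decay widens the gap, follows from the same algebraic identity that bounds the captured gradient energy.

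## 1. Introduction

Zeroth-order (ZO) methods fine-tune a language model from loss values alone, so they need no memory for backpropagation. Their efficiency depends on how well a random perturbation aligns with the gradient. MeZO (Malladi et al., 2023) samples the perturbation isotropically. Singhal et al. (2023) observed that forward activations support much better gradient guesses. AGZO (Lin et al., 2026) samples inside the leading singular subspace of the activations, and Theorem 5.6 of that paper, its main result, shows that this improves the expected cosine over MeZO.

The existing proof computes the two expected cosines separately and then estimates their ratio. We relate them directly. Against a *uniformly random* gradient, every direction has the same expected absolute cosine, which is the value attained by MeZO. So MeZO's score equals AGZO's score on a random gradient. On average, a random gradient puts a fraction $r/d_{\rm in}$ of its energy in the rank-$r$ AGZO subspace. The true gradient puts at least $r/s$ there, and the theorem follows.

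This note makes three contributions:

- We prove the comparison from rotation invariance, Cauchy–Schwarz and one cross-multiplication. The proof uses no spherical density, special function or estimate of a normalizing constant. All of it is in Appendix A.
- The same proof allows full-rank activations and repeated singular values, and gives the factor $\sqrt{d_{\rm in}/s}$.
- We state precisely and prove the assertion about faster decay. We also show that no weaker ordering of spectra makes it true for all ranks and all admissible upstream gradients.

## 2. Background: Alignment of Zeroth-Order Estimators

We use the setting of Lin et al. (2026, Section 5.2): one linear layer, exact directional derivatives and exact singular vectors. All matrix norms and inner products are Frobenius.

### 2.1 Full-Space and Activation-Guided Perturbations

Let $G\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$ be the gradient, with $G\ne0$ so that cosines are defined. A perturbation $\Delta\neq0$ produces the estimator $\widehat G=\langle G,\Delta\rangle\Delta$. With the convention $\cos(0,G)=0$,

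$$
\cos(\widehat G,G)=\kappa(\Delta,G),\qquad\text{where}\quad \kappa(X,Y):=\frac{|\langle X,Y\rangle|}{\|X\|\,\|Y\|}.
$$

Let $Z\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$ and $R\in\mathbb R^{d_{\rm out}\times r}$ be independent matrices with i.i.d. standard Gaussian entries. MeZO uses $\Delta=Z$. AGZO uses $\Delta=RA^\top$, where $A\in\mathbb R^{d_{\rm in}\times r}$ has orthonormal columns. Their expected cosines are

$$
c_{\rm AGZO}=\mathbb E\,\kappa(RA^\top,G),\qquad c_{\rm MeZO}=\mathbb E\,\kappa(Z,G).
$$

### 2.2 Existing Analyses

Lin et al. first show that $c_{\rm AGZO}=\beta_{d_{\rm out}r}\|GA\|/\|G\|$ and $c_{\rm MeZO}=\beta_{d_{\rm out}d_{\rm in}}$, where $\beta_D$ is the mean absolute coordinate of a uniform unit vector in $\mathbb R^D$. They integrate the density of that coordinate to write $\beta_D$ as a Gamma ratio, and bound it on both sides by the inequalities of Gautschi and Wendel. This gives the sufficient condition
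$$\|GA\|^2/\|G\|^2>r/(d_{\rm in}-1/d_{\rm out}).$$
Finally, they bound the left side below by $r/s$ and use $s\le d_{\rm in}-1$. The factorization of $c_{\rm AGZO}$, the energy formula in Proposition 3.1(a) and the bound $r/s$ are theirs. We reprove all three.

We know of no other proof of the theorem. The later analysis of AIM-ZO (Xie et al., 2026) builds on the same Gamma formula and approximates the resulting threshold in high dimension.

The closest earlier calculation to ours is by Hare, Roberts and Royer (2023). They average the decrease of random-subspace methods over a uniformly random gradient. Their formula for model-based steps, obtained by explicit integration, amounts to saying that a uniform unit vector in $\mathbb R^d$ has a $p$-dimensional projection of mean length $\beta_d/\beta_p$. The second equality in Proposition 4.1 is therefore implicit in their work.

### 2.3 Limitations of Explicit Evaluation

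Bounding the two constants separately introduces the term $1/d_{\rm out}$, and the low-rank hypothesis is needed to absorb it. The written proof of Lin et al. also takes the singular values to be distinct, and it does not treat the assertion about faster decay.

Can the two expectations be compared without knowing either? Integral geometry has a classical device for this: average over two objects in both orders, as in Barbier's solution of Buffon's needle problem and in Cauchy's surface area formula (see Klain and Rota, 1997). We apply it in Section 4, after the deterministic part of the argument.

## 3. Structural Analysis of the Captured Energy

The gradient of a linear layer is $G=QH^\top$, where $H\in\mathbb R^{d_{\rm in}\times m}$ holds the activations and $Q\in\mathbb R^{d_{\rm out}\times m}$ the upstream gradients. Fix a compact SVD $H=U\Sigma V^\top$ with singular values $\sigma_1\ge\dots\ge\sigma_s>0$. For $1\le r\le s$, AGZO takes $A$ to be the first $r$ columns of $U$. Put

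$$
B=V^\top Q^\top QV,\qquad b=(B_{11},\dots,B_{ss}).
$$

For a nonzero vector $w\in\mathbb R_{\ge0}^s$, define its *leading share*

$$
\rho(w)=\frac{w_1+\dots+w_r}{w_1+\dots+w_s}.
$$

Products and powers of vectors are taken entrywise.

**Proposition 3.1.** *(a) The captured energy is $\|GA\|^2/\|G\|^2=\rho(\sigma^2b)$.*

*(b) For every nonzero $w\in\mathbb R^s_{\ge0}$ and every $t\in\mathbb R_{>0}^s$,*

$$
\rho(tw)-\rho(w)=\frac{\sum_{i\le r<j}w_iw_j\,(t_i-t_j)}{\big(\sum_i t_iw_i\big)\big(\sum_i w_i\big)}.\tag{1}
$$

*In particular, $\rho(tw)\ge\rho(w)$ if $t$ is nonincreasing.*

*Proof.* Given in Appendix A.1. ∎

Identity (1) is the standard one behind Chebyshev's sum inequality (Hardy, Littlewood and Pólya, 1952). We use it once to pass from a flat spectrum to $\sigma$, and once to pass from $\sigma$ to a steeper spectrum.

## 4. Provable Advantage of AGZO

### 4.1 MeZO Is AGZO on a Random Gradient

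The next proposition expresses both expected cosines through the *same* constant, so the value of that constant is never needed.

**Proposition 4.1.** *Let $G\ne0$, and let $A\in\mathbb R^{d_{\rm in}\times r}$ have orthonormal columns, with $1\le r<d_{\rm in}$. There is a constant $\beta>0$, depending only on $d_{\rm out}r$, such that*

$$
c_{\rm AGZO}=\beta\,\frac{\|GA\|}{\|G\|},\qquad
c_{\rm MeZO}=\beta\;\mathbb E\,\frac{\|ZA\|}{\|Z\|}<\beta\sqrt{\frac r{d_{\rm in}}}.\tag{2}
$$

*Proof.* Given in Appendix A.2. ∎

Thus any proper subspace that captures at least its proportional share $r/d_{\rm in}$ of the gradient energy beats isotropic sampling.

### 4.2 Directional Comparison with MeZO

Say that a positive spectrum $\sigma'$ *decays at least as fast* as $\sigma$ if

$$
\sigma'_{i+1}/\sigma'_i\le\sigma_{i+1}/\sigma_i\qquad(1\le i<s).\tag{3}
$$

It decays *strictly faster* if all these inequalities are strict. Examples are increasing $a$ in $\sigma_i=i^{-a}$ or in $\sigma_i=e^{-ai}$. To isolate the effect of the spectrum, we keep $Q,U,V$ fixed when replacing $\sigma$ by $\sigma'$. By (3), $\sigma'$ is nonincreasing, so $A$ remains a leading singular basis.

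**Theorem 4.2.** *In the setting of Section 3, suppose that $G\neq0$, $r<d_{\rm in}$ and*

$$
\frac1r\sum_{i=1}^rB_{ii}\ \ge\ \frac1s\sum_{i=1}^sB_{ii}.\tag{4}
$$

*(a) AGZO is strictly better aligned than MeZO:*

$$
c_{\rm AGZO}>\sqrt{d_{\rm in}/s}\;c_{\rm MeZO}\ \ge\ c_{\rm MeZO}.
$$

*(b) Replacing $\sigma$ by a spectrum $\sigma'$ that decays at least as fast does not decrease the gap $c_{\rm AGZO}-c_{\rm MeZO}$. If $\sigma'$ decays strictly faster, the gap strictly increases, unless $A$ already captures all the energy, that is, $\|GA\|=\|G\|$.*

*Proof.* Given in Appendix A.3. ∎

Lin et al. assume (4) and $s<d_{\rm in}$. Since $r\le s$, their assumptions imply ours, so Theorem 4.2 contains their Theorem 5.6.

### 4.3 Sharpness of the Comparison

The following result is not used in the proof of Theorem 4.2. It shows that neither the constant nor the notion of decay can be improved.

**Proposition 4.3.** *(a) For fixed $r,s,d_{\rm in}$, the factor $\sqrt{d_{\rm in}/s}$ cannot be replaced by a larger one that is independent of $d_{\rm out}$.*

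*(b) If two positive nonincreasing spectra $\sigma,\sigma'$ violate (3), then there are $r<s$ and $Q$ satisfying (4) for which replacing $\sigma$ by $\sigma'$ strictly decreases the gap.*

*Proof.* Given in Appendix B.1. ∎

In particular, "more heterogeneous" in the original statement must be read as faster decay, as its authors indicate. Larger variance or majorization is not enough. Take $r=1$ and $b=(1,2,0)$, which satisfy (4). Changing $\sigma^2$ from $(6,3,3)$ to $(6,5,1)$ lowers the captured energy from $1/2$ to $3/8$.

## 5. Conclusions

The alignment advantage of AGZO rests on two facts. MeZO performs exactly as AGZO would on a random gradient, and nonincreasing singular values move gradient energy toward the leading directions. Together they prove both assertions of the theorem of Lin et al., with a sharp constant and without evaluating either expected cosine.

## Impact Statement

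This note simplifies the analysis of an existing method and introduces no new algorithm, model or data.

# Appendix

## A. Proofs

### A.1 Captured Energy (Proposition 3.1)

**(a)** The $i$-th column of $M=QV\Sigma$ has squared norm $\sigma_i^2b_i$. Since $G=MU^\top$, we have $\|G\|=\|M\|$, and $GA$ consists of the first $r$ columns of $M$. This proves (a). It also shows that $b\ge0$, and that $G\ne0$ exactly when $b\ne0$.

**(b)** Over the common denominator, the numerator is $\sum_{i\le r}\sum_{j\le s}w_iw_j(t_i-t_j)$. The terms with $j\le r$ sum to zero by antisymmetry. ∎

### A.2 Averaging in Both Orders (Proposition 4.1)

**Step 1 (a fixed target).** By rotation invariance of the standard Gaussian, $\mathbb E\,\kappa(R,Y)$ has the same value $\beta>0$ for every nonzero $Y\in\mathbb R^{d_{\rm out}\times r}$. Likewise, $\mathbb E\,\kappa(X,Z)=c_{\rm MeZO}$ for every nonzero $X\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$. Since $\langle RA^\top,X\rangle=\langle R,XA\rangle$ and $\|RA^\top\|=\|R\|$,

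$$
\mathbb E_R\,\kappa(RA^\top,X)=\beta\,\frac{\|XA\|}{\|X\|}\qquad(X\ne0),
$$

where both sides vanish if $XA=0$. Taking $X=G$ gives the formula for $c_{\rm AGZO}$.

**Step 2 (a random target).** Average the bounded variable $\kappa(RA^\top,Z)$ in two ways, once over $Z$ first and once over $R$ first. By Step 1,

$$
c_{\rm MeZO}=\mathbb E\,\kappa(RA^\top,Z)=\beta\;\mathbb E\,\frac{\|ZA\|}{\|Z\|}.
$$

**Step 3 (Cauchy–Schwarz).** Extend the columns of $A$ to an orthonormal basis $a_1,\dots,a_{d_{\rm in}}$. The variables $\|Za_i\|^2/\|Z\|^2$ are identically distributed and sum to $1$, so each has mean $1/d_{\rm in}$. Hence

$$
\mathbb E\,\frac{\|ZA\|}{\|Z\|}<\left(\mathbb E\,\frac{\|ZA\|^2}{\|Z\|^2}\right)^{1/2}=\sqrt{\frac r{d_{\rm in}}}.
$$

The inequality is strict because, for $0<r<d_{\rm in}$, the ratio is near $0$ and near $1$ with positive probability. ∎

### A.3 AGZO versus MeZO (Theorem 4.2)

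**(a)** Hypothesis (4) says that $\rho(b)\ge r/s$. Apply (2) and Proposition 3.1, with $w=b$ and the nonincreasing weights $t=\sigma^2$:

$$
c_{\rm AGZO}=\beta\sqrt{\rho(\sigma^2b)}\ \ge\ \beta\sqrt{\rho(b)}\ \ge\ \beta\sqrt{r/s}\ >\ \sqrt{d_{\rm in}/s}\;c_{\rm MeZO}.
$$

Finally, $s=\operatorname{rank}H\le d_{\rm in}$.

**(b)** The gap is $\beta\sqrt{\rho(\sigma^2b)}-c_{\rm MeZO}$, and neither $\beta$ nor $c_{\rm MeZO}$ depends on $\sigma$. Replacing $\sigma$ by $\sigma'$ multiplies $w=\sigma^2b$ by $t=(\sigma'/\sigma)^2$. This vector is nonincreasing by (3), so the gap does not decrease, by (1).

If the decay is strictly faster, then $t$ is strictly decreasing. If also $\|GA\|<\|G\|$, then $r/s\le\rho(w)<1$, so $w_iw_j>0$ for some $i\le r<j$. The right side of (1) is then positive. ∎

## B. Complements

Nothing in this section is needed for Theorem 4.2.

### B.1 Sharpness (Proposition 4.3)

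**(a)** Take $m=s\le d_{\rm out}$, $V=\Sigma=I_s$, and $Q$ with orthonormal columns. Then $B=I_s$, so (4) holds and the captured energy is $r/s$. By (2),

$$
\frac{c_{\rm AGZO}}{c_{\rm MeZO}}=\frac{\sqrt{r/s}}{\mathbb E\,[\|ZA\|/\|Z\|]}.
$$

Let $d_{\rm out}\to\infty$. The law of large numbers over the rows of $Z$ gives $\|ZA\|^2/d_{\rm out}\to r$ and $\|Z\|^2/d_{\rm out}\to d_{\rm in}$ in probability. Since $\|ZA\|/\|Z\|\le1$, its mean tends to $\sqrt{r/d_{\rm in}}$. The displayed ratio therefore tends to $\sqrt{d_{\rm in}/s}$.

**(b)** Put $t=(\sigma'/\sigma)^2$. Since (3) fails, $t_r<t_{r+1}$ for some $r<s$. Set $b_r=r$, $b_{r+1}=s-r$ and all other $b_i=0$. This $b$ is realized by the matrix $Q$ whose first row is $(\sqrt{b_1},\dots,\sqrt{b_s})V^\top$ and whose other rows vanish. Both sides of (4) equal $1$. For $w=\sigma^2b$, the numerator in (1) is $w_rw_{r+1}(t_r-t_{r+1})<0$, so the gap strictly decreases. ∎

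### B.2 Relation to the Intermediate Statements of Lin et al.

**Remark B.1 (strictness of the energy bound).** The appendix version of their theorem also displays $\rho(\sigma^2b)>r/s\ge r/(d_{\rm in}-1/d_{\rm out})$. The second inequality follows from $s\le d_{\rm in}-1$. The first can be an equality, as in the example of Appendix B.1(a). It is strict when $r<s$ and $\sigma_r>\sigma_{r+1}$, which their proof assumes. Indeed, either $b_j=0$ for all $j>r$, and then $\rho(\sigma^2b)=1$, or the sum in (1) with $w=b$ and $t=\sigma^2$ has a positive term.

**Remark B.2 (the value of $\beta$).** The closed form and bounds in their Theorem 5.4 follow from a classical computation. Let $g$ be standard Gaussian in $\mathbb R^D$ and put $m_D=\mathbb E\|g\|$. The length and direction of $g$ are independent, so $\beta_Dm_D=\mathbb E|g_1|=\sqrt{2/\pi}$. In polar coordinates,

$$
m_D=\frac{\int_0^\infty x^De^{-x^2/2}\,dx}{\int_0^\infty x^{D-1}e^{-x^2/2}\,dx}=\sqrt2\,\frac{\Gamma(\frac{D+1}2)}{\Gamma(\frac D2)},
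\qquad\text{so}\qquad
\beta_D=\frac{\Gamma(\frac D2)}{\sqrt\pi\,\Gamma(\frac{D+1}2)}.
$$

Cauchy–Schwarz gives $m_D\le\sqrt D$. For $D\ge2$ we have $m_{D-1}m_D=D-1$, and hence $m_D\ge\sqrt{D-1}$. Therefore $\sqrt{2/(\pi D)}\le\beta_D\le\sqrt{2/(\pi(D-1))}$.
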